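# Supervised Pretraining Learns to Explore Without Learning the Posterior

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer trained only to predict optimal actions can explore a new task in context. The accepted explanation is that it learns the Bayesian posterior and then performs posterior sampling. Existing regret guarantees for this objective therefore assume that the model approximates the posterior. We remove this assumption. We prove that whenever any model incurs regret, a fixed, shallow correction computed from its own recent episodes lowers its pretraining loss in proportion, up to a sampling error. A model that this correction cannot improve is thus an efficient reinforcement learner, however far it is from the posterior. As a consequence, for every distribution over finite MDPs, minimizing the action-prediction loss over polynomial-size transformers of any depth at least three, on polynomially many tasks, gives regret $\widetilde O(H^2\sqrt{SAK})$. Training uses the model's own contexts, refreshed in batches, with queries taken from demonstrations. The guarantee extends to suboptimal labels and to linear MDPs with an unknown shared representation. We also show that no analysis based on approximating the posterior can cover all task distributions.

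## 1 Introduction

Lee et al. [1] introduced the Decision-Pretrained Transformer (DPT), which is trained to predict an optimal action from a query state and a dataset of interactions. Its loss does not reward exploration, yet the trained model explores. They explained this through a consistency assumption: if a history-conditioned model equals the conditional law of the label, then it performs posterior sampling.

Later analyses allow an error, but still measure it against the posterior [2, 3]. This leaves the original observation largely unexplained. A general posterior is too complex for a network of moderate size. Even in small bandits, trained DPT models fail necessary conditions for being posterior samplers while performing well [4]. Is exploration a consequence of minimizing the loss, or only of reaching its unrestricted minimum?

We show that minimizing it within a small class is enough. The proof compares the model with a slight modification of itself. Our findings are as follows.

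- **Regret can be converted into a lower supervised loss.** For every task and policy, one explicit correction to the logits reduces the loss by an amount linear in the policy's suboptimality, up to a sampling error (Theorem 1).
- **One inequality replaces consistency.** Any model that predicts about as well as its own corrected earlier prediction has $\sqrt K$ regret (Theorem 2). The condition can be estimated on held-out tasks.
- **Pretraining succeeds on every task distribution.** Empirical loss minimization over transformers enforces this condition, with no realizability assumption, coverage coefficient or approximation term (Theorem 3 and Corollary 4). The correction appears only in the proof. Suboptimal labels and unknown linear representations are also covered (Corollaries 4 and 5).
- **Posterior approximation cannot give this result.** On some task distributions, every model in a polynomial-size class stays a constant distance from the posterior on its own contexts (Proposition 6).

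## 2 Related Work

**Theory of supervised pretraining.** Lin, Bai and Mei [2] give finite-sample bounds that depend on a realizability error and on a distribution ratio between contexts. Poddar et al. [3] remove the need for offline coverage by training on the model's own contexts. Their bound is the regret of posterior sampling plus $K$ times the model's average error. Our protocol is close to theirs, which also takes queries from demonstrations and lengthens contexts in stages. Stagewise fitting goes back to Ross and Bagnell [5]. Conditioning a Markov policy on the state lying on an optimal trajectory appears in [6]. Other work changes the objective to handle weak data [7], or constructs transformers that execute a prescribed algorithm [2, 8]. To our knowledge, no earlier result gives sublinear regret for minimizers of the action-prediction loss when the class cannot approximate the posterior.

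**Loss as a potential.** Russo and Van Roy [9] charge regret to the decrease of posterior entropy, and [10, 11] develop prior-free versions of that argument. We use the loss of an arbitrary trained model as the potential. The idea that loss minimization enforces calibration when a class is closed under simple modifications is due to work such as [12, 13].

**Policy optimization.** Our correction is an optimistic exponential-weights step computed from fresh on-policy episodes, as in [14, 15]. Its step-dependent coefficients adapt the dilated bonuses of Luo, Wei and Lee [16]. Its regression rule is the forecaster of Vovk [17] and Azoury and Warmuth [18]. What we need beyond these works is a one-step guarantee that is linear in the regret, for a correction that never evaluates the model and uses no dynamic programming.

## 3 In-Context Learning Model

**Tasks.** A task $\tau$ is an episodic MDP with horizon $H$, $A\ge2$ actions, a random initial state and random rewards in $[0,1]$. As in [1], the state space is partitioned by step, $\mathcal S=\mathcal S_1\cup\dots\cup\mathcal S_H$, and $S=|\mathcal S|$ is finite. The set $\mathcal S_{H+1}$ consists of one terminal state. We write $V_\tau(\pi)$ for the expected return and $V^\star_\tau$ for its maximum. Tasks are drawn from an arbitrary distribution $\mathcal T_{\rm pre}$.

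**Definition (Representation).** Maps $\phi_h:\mathcal S_h\times\mathcal A\to\mathbb R^{d_h}$ *represent* $\tau$ if, for all $h$ and all $v:\mathcal S_{h+1}\to\mathbb R$, both $\mathbb E[r_h\mid s,a]$ and $\mathbb E[v(s_{h+1})\mid s,a]$ are linear functions of $\phi_h(s,a)$. We write $d$ for an upper bound on $\sum_h d_h$.

One-hot features represent every task, with $d=SA$. A linear MDP [19] of dimension $d_0$ has $d=Hd_0$.

**Labels.** Each task has a labeling policy $\pi^E_\tau$, which need not be optimal. Put
$$\varepsilon_\tau=V_\tau^\star-V_\tau(\pi_\tau^E),\qquad \varepsilon=\mathbb E_{\mathcal T_{\rm pre}}[\varepsilon_\tau].$$
A *demonstration* $\zeta=(s^E_h,a^E_h)_{h\le H}$ is an episode of $\pi_\tau^E$, independent of the context given $\tau$.

A *predictor* is a bounded measurable function $f(D,s,a)$ of a context, a state and an action. Its policy and loss are
$$\pi_f(a\mid s,D)\propto e^{f(D,s,a)},\qquad \ell(f;D,\zeta)=-\sum_{h=1}^H\log\pi_f(a^E_h\mid s^E_h,D).$$
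As in the practical version of DPT, the policy does not see earlier steps of the current episode.

**Testing.** Fix $K\ge2$ episodes, a batch size $m$, and $J=\lceil K/m\rceil$. A *model* is a sequence $M=(f_0,\dots,f_{J-1})$, for example one network applied at different context lengths. Start with $D_0=\emptyset$. In round $j$, the model plays $\pi_{f_{j-1}}(\cdot\mid\cdot,D_{j-1})$ for $m$ episodes. These form a batch $\mathcal B_j$, and $D_j=(D_{j-1},\mathcal B_j)$.

If $\pi_k$ is the policy played in episode $k$, then
$$\mathrm{Reg}(M)=\mathbb E\sum_{k=1}^K\big(V_\tau^\star-V_\tau(\pi_k)\big),\qquad \tau\sim\mathcal T_{\rm pre}.$$
We write $\mathcal L_j(f)=\mathbb E\,\ell(f;D_j,\zeta)$, where $D_j$ is generated by $f_0,\dots,f_{j-1}$.

**Pretraining.** Each stage is an ordinary supervised problem.

> **Algorithm 1: Stagewise decision pretraining**
>
> For $j=0,\dots,J-1$:
> 1. Draw $N$ fresh tasks from $\mathcal T_{\rm pre}$.
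> 2. In each task, generate $D_j$ with $f_0,\dots,f_{j-1}$ and draw one demonstration.
> 3. Let $f_j$ minimize the average of $\ell(f;D_j,\zeta)$ over a class $\mathcal F_j$.

This differs from the recipe of [1] in its data: contexts are on-policy, queries come from demonstrations, and the context is refreshed once per batch.

## 4 Learning in Bandits

We first describe the mechanism informally for $H=1$ and optimal labels. It is not enough that the model class contain a good algorithm. A nearly deterministic rule such as UCB has enormous log-loss, so the objective may prefer the uniform policy to it.

Instead, take any policy $\pi$, and let $\Delta(a)$ be the gap of arm $a$. Subtracting each arm's mean cost from its logit lowers the loss on the optimal arm by
$$-\log\mathbb E_{a\sim\pi}e^{-\Delta(a)}\ \ge\ \tfrac12\,\mathbb E_{a\sim\pi}\Delta(a).$$
The mean costs are unknown, but $m$ pulls from $\pi$ provide estimates. Divide the total cost of arm $a$ by $n_a+1$, where $n_a$ is its count. The resulting bias raises the optimal arm's logit. In the normalizing constant, bias and variance together cost order
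$$\sum_a\pi(a)\,\mathbb E\frac1{n_a+1}\le\frac A{m+1}.$$

So a well-fitted model must lower its loss after each batch by about its per-round regret, less $A/m$. The loss starts at no more than about $\log A$ and is never negative. Total regret is therefore of order $m\log A+KA/m$.

## 5 Learning in Markov Decision Processes

In an MDP, the loss is measured at the labeler's states, which the model may almost never visit. Estimation errors there are not small. We arrange for the error at each state to be paid for by a gain at the preceding state, where the labeler chose an action leading into unfamiliar territory.

Fix integers $L,n\ge1$, set $m=2Ln$, and fix $\eta\in(0,1]$. For optimal labels, take $\eta=1$. With $\alpha=1/(8H)$, define for $0\le h\le H$
$$\lambda_h=\eta\alpha^2\Big(1+\frac{\eta h}H\Big),\qquad \kappa_h=\frac\alpha4+\frac{\alpha(H-h)}{2H},\qquad \nu_h=\alpha\Big(2-\frac hH\Big).$$

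**Regression weights.** Let $I$ be a set of episodes and $(s,a)\in\mathcal S_h\times\mathcal A$. Form the matrix whose row $0$ is $\phi_h(s,a)$ and whose other rows are $\phi_h(s_h^i,a_h^i)$ for $i\in I$. Let $\Pi$ be the orthogonal projector onto its column space, and put
$$\omega^I(s,a)=\Pi_{00},\qquad w_i^I(s,a)=\Pi_{0i}.$$
For one-hot features, if $(s,a)$ occurs $k$ times in $I$, then $\omega^I=1/(k+1)$. Each occurrence also has weight $1/(k+1)$, and all other weights are zero.

**The correction.** Split the first half of a batch $\mathcal B$ into groups $I_1,\dots,I_L$ of $n$ episodes. Call the second half $I_{\rm ev}$. The *novelty* of a pair is
$$b(s,a)=\sum_{l=1}^L\omega^{I_l}(s,a).$$
For any episode, put
$$c_h=1-r_h,\qquad G_h=\sum_{t>h}c_t,\qquad Z_h=\sum_{t>h}b(s_t,a_t),$$
$$y_h=\lambda_hc_h+(\lambda_hG_h+\kappa_h-\nu_hZ_h)_+ .$$
Thus $y_h$ is a scaled cost-to-go, reduced when the episode later reaches novel pairs. The correction at $s\in\mathcal S_h$ is
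$$g^\phi(\mathcal B,s,a)=-\sum_{i\in I_{\rm ev}}w_i^{I_{\rm ev}}(s,a)\,y_h^i .\tag{1}$$
It does not use the prior, the labeler or the model's action probabilities.

## 6 Theory

All omitted proofs are in Appendix B.

### 6.1 A Substitute for Consistency

**Theorem 1 (Regret is recoverable loss).** *Let $\phi$ represent $\tau$. Let $\pi$ be any Markov policy with full support, let $\mathcal B$ consist of $m$ independent episodes of $\pi$, and let $\pi^+(a\mid s)\propto\pi(a\mid s)e^{g^\phi(\mathcal B,s,a)}$. Define the expected loss reduction*
$$\Gamma=\mathbb E\sum_{h=1}^H\log\frac{\pi^+(a_h^E\mid s_h^E)}{\pi(a_h^E\mid s_h^E)} .$$
*Then*
$$V_\tau^\star-V_\tau(\pi)\le(1+\eta)\varepsilon_\tau+\frac{16H}{\eta}\Big(4H\Gamma+\frac{Ld}{n+1}+H2^{-L}\Big).$$

From now on, let $\phi$ represent every task in the support of $\mathcal T_{\rm pre}$. One-hot features always do. For a model $M$, define its corrected predictors and its *slack* by
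$$f_j^+(D_j,s,a)=f_{j-1}(D_{j-1},s,a)+g^\phi(\mathcal B_j,s,a),$$
$$\sigma(M)=\sum_{j=1}^{J-1}\big[\mathcal L_j(f_j)-\mathcal L_j(f_j^+)\big].$$
The slack is the loss that $M$ would save by processing its newest batch with (1). It can be negative. We use the parameters
$$L=\lceil\log_2K\rceil,\qquad n=\Big\lceil\sqrt{dK/(H^2\log A)}\Big\rceil,\qquad \mathcal R=H^2L\sqrt{dK\log A}.\tag{2}$$

**Theorem 2 (Regret of an arbitrary model).** *Under (2), every model satisfies*
$$\mathrm{Reg}(M)\le(1+\eta)K\varepsilon+\frac{256\,\mathcal R}{\eta}\Big(1+\frac{(\mathcal L_0(f_0)+\sigma(M))_+}{H\log A}\Big).$$

Uniform initial predictions have $\mathcal L_0=H\log A$, so a slack of order $H\log A$ costs only a constant factor.

To compare with consistency, put $u_j=f_j-f_j^+$. Convexity of the loss in the logits gives
$$\sigma(M)\le\sum_{j=1}^{J-1}\mathbb E\sum_{h=1}^H\Big[\sum_a\pi_{f_j}(a\mid s_h^E,D_j)\,u_j(D_j,s_h^E,a)-u_j(D_j,s_h^E,a_h^E)\Big].$$
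A model equal to the conditional law of the label makes the right side vanish for every choice of functions $u_j$. Theorem 2 needs only an upper bound for this one choice.

### 6.2 Main Results

**Loss minimization makes the slack small.** We now apply Theorem 2 to Algorithm 1.

**Theorem 3 (Pretraining without realizability).** *Assume (2). Suppose that each $\mathcal F_j$ has at most $F$ predictors, all bounded in absolute value by $\Lambda$. Suppose that $0\in\mathcal F_0$ and that, for $j\ge1$, $\mathcal F_j$ contains a predictor within uniform distance $1/J$ of $f_j^+$. The class $\mathcal F_j$ may be chosen at any time before the stage-$j$ sample is drawn. If*
$$N\ge2J^2(2\Lambda+\log A)^2\log(2JF/\delta),$$
*then with probability at least $1-\delta$, the output of Algorithm 1 satisfies*
$$\mathrm{Reg}(M)\le(1+\eta)K\varepsilon+O(\mathcal R/\eta).$$

**Transformers.** For one-hot features, three softmax attention layers approximate (1). The hypothesis of Theorem 3 then holds as soon as the permitted width grows with the context length.

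**Corollary 4 (Finite MDPs).** *Let $\mathcal T_{\rm pre}$ and the labelers be arbitrary, and use (2) with $d=SA$. Let $\mathcal F_j$ consist of all transformers of Appendix A with a fixed depth at least three, width at most $w_j$, precision $\mathsf p$, and outputs bounded by $\Lambda_0+j$, where $\Lambda_0\ge0$. Suppose that*
$$w_j\ge w_{j-1}+SA+L+7,\qquad \mathsf p\ge C\log(SAK),$$
*where $C$ is a universal constant. For $N$ polynomial in $S,A,K,w_{J-1},\mathsf p,\Lambda_0,\log(1/\delta)$ and the depth, with probability at least $1-\delta$,*
$$\mathrm{Reg}(M)\le K\varepsilon+O\big(\mathcal R+\sqrt{K\varepsilon\mathcal R}\big).$$
*In particular, optimal labels give $\mathrm{Reg}(M)=\widetilde O(H^2\sqrt{SAK})$.*

The conclusion holds for every empirical minimizer, and the minimizer need not resemble (1). Since $S\ge H$, the rate is at least as good as the $\widetilde O(H^{3/2}S\sqrt{AK})$ obtained in [1] for an exact posterior. With suboptimal labels, the average return falls short of the labeler's by at most a term that vanishes with $K$. For a test distribution with density ratio at most $\mathcal C$ against $\mathcal T_{\rm pre}$, the bound holds after multiplication by $\mathcal C$, because regret is nonnegative.

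**Latent structure.** Lee et al. showed that an exact posterior exploits an unknown linear representation in bandits. The same holds in MDPs without the posterior, if the class offers the corresponding regression modules.

Let $\Phi$ be a finite set of feature maps. Let $\mathcal U_0\subseteq\mathcal U_1\subseteq\cdots$ be arbitrary finite classes of predictors bounded by $\Lambda_0$, with $0\in\mathcal U_0$. Here a predictor for a shorter context acts on a longer one by ignoring the extra batches. Define
$$\mathcal F_j=\Big\{u+\sum_{i=1}^jg^{\phi^{(i)}}(\mathcal B_i,\cdot,\cdot)\ :\ u\in\mathcal U_j,\ \phi^{(i)}\in\Phi\cup\{0\}\Big\}.$$

**Corollary 5 (Unknown representations).** *Suppose that some $\phi\in\Phi$, with dimension $d_0$ at each step, represents all tasks, and that labels are optimal. Use $\eta=1$ and (2) with $d=Hd_0$. For $N$ polynomial in $K,\Lambda_0,\log A,\log|\Phi|,\log|\mathcal U_{J-1}|$ and $\log(1/\delta)$, with probability at least $1-\delta$,*
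$$\mathrm{Reg}(M)=O\big(\sqrt{H^5d_0K\log A}\,\log K\big).$$

Neither the regret nor the number of pretraining tasks depends on $S$.

**Imperfect optimization.** When $\phi$ is known, global optimization is unnecessary. At stage $j$, train any network by any method on separate data, and clip its logits. Let $\mathcal F_j$ contain this candidate and $f_j^+$, or the candidate and $0$ when $j=0$. Theorem 3 applies with $F=2$. Thus one held-out comparison of supervised losses per stage secures the guarantee with polynomial overhead.

**The posterior is out of reach.** The last result concerns MDPs with two actions and one state per step.

**Proposition 6.** *Fix finite classes with $\log J+\sum_j\log|\mathcal F_j|<2^H/100$. There is a task distribution with optimal labels such that every model in $\mathcal F_0\times\dots\times\mathcal F_{J-1}$ satisfies, for every $1\le j<J$,*
$$\mathbb E\ \mathrm{TV}\big(\pi_{f_j}(\cdot\mid s_H,D_j),\ \mathbb P(a_H^E=\cdot\mid D_j)\big)\ge0.3 .$$

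This covers the classes of Corollary 4 when $H$ is large and the other parameters are polynomial in $H$. Any bound that adds $K$ times the distance from the posterior is then linear in $K$. The example is easy as an RL problem, so it shows that this distance is the wrong measure of error.

## 7 Discussion

Exploration follows from a much weaker property than Bayesian inference. A model that keeps incurring regret keeps producing data that would improve its predictions. Loss minimization forces it to realize that improvement, and only a bounded amount of loss is available.

**Limitations and future work.** Our results require interaction with the pretraining tasks and batched context updates. They do not cover the random contexts and queries of [1], or offline deployment. Algorithm 1 keeps one checkpoint per context length, and our transformers have trainable masks and no normalization layers. We do not show that gradient descent alone makes the slack small. Finally, the tabular rate is a factor $H$ above the minimax rate, which exact posterior sampling attains [20]. We do not know whether this factor can be removed without realizability.

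## Appendix A: Transformer Architecture

The input to $f(D_j,s,a)$ is a blank token, one token for each transition of $D_j$, and a query token. A transition is encoded as $(e_{s,a},r)$, where $e_{s,a}\in\mathbb R^{SA}$ is one-hot. The query is $(e_{s,a},0)$ and the blank is $0$. Each token is embedded linearly, and a trainable positional vector is added.

A layer applies multi-head attention and then an MLP, both with residual connections. A head has matrices $Q,V$ and a trainable mask, which assigns a set of positions $\mathcal M(i)$ to each position $i$. Its output at $i$ is
$$\sum_{i'\in\mathcal M(i)}\operatorname{softmax}_{i'}(x_i^\top Qx_{i'})\,Vx_{i'},$$
or zero if $\mathcal M(i)$ is empty. The MLP adds $A_2\,\mathrm{ReLU}(A_1x_i)$. The network's output is a linear function of the final query vector.

The *width* is the maximum of the embedding dimension, the number of heads per layer and the hidden dimension. *Precision $\mathsf p$* means that every weight is a ratio of $\mathsf p$-bit integers. Inputs have at most $KH+2$ tokens. The logarithm of the number of networks is therefore polynomial in the depth, the width, $\mathsf p$, $S$, $A$ and $K$.

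## Appendix B: Omitted Proofs

### B.1 Two Lemmas

**Lemma B.1 (Coefficients).** *For $0\le h\le H$, we have $\lambda_hH\le\alpha/4$, $\ \alpha/4\le\kappa_h\le3\alpha/4$, and $\alpha\le\nu_h\le2\alpha$. For $1\le h\le H$ and $G\in[0,H]$,*
$$\lambda_h(1-\lambda_hH)\ge\lambda_{h-1},\tag{3}$$
$$(1+2\alpha)\nu_h\le\nu_{h-1},\qquad(1+2\alpha)(\lambda_hG+\kappa_h)\le\lambda_{h-1}G+\kappa_{h-1}.\tag{4}$$

*Proof.* The ranges follow from $\alpha H=1/8$. For (3),
$$\lambda_h^2H\le4\eta^2\alpha^4H\le\eta^2\alpha^2/H=\lambda_h-\lambda_{h-1}.$$
For (4), we have $2\alpha\nu_h\le4\alpha^2\le\alpha/H=\nu_{h-1}-\nu_h$, and
$$(\lambda_h-\lambda_{h-1})G+2\alpha(\lambda_hG+\kappa_h)\le3\alpha^2\le\frac\alpha{2H}=\kappa_{h-1}-\kappa_h.\qquad\blacksquare$$

**Lemma B.2 (Regression weights).** *Fix $(s,a)\in\mathcal S_h\times\mathcal A$.*

*(a) We have $\omega^I\in[0,1]$ and $\sum_{i\in I}(w_i^I)^2\le\omega^I$. If $q$ is linear in $\phi_h$, then*
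$$\sum_{i\in I}w_i^I\,q(s_h^i,a_h^i)=(1-\omega^I)\,q(s,a).$$

*(b) If the batch and one further episode are drawn independently from $\pi$, the further episode satisfies $\mathbb EZ_0\le Ld/(n+1)$.*

*(c) For such a batch, put $u(s,a)=\mathbb E\,\omega^{I_{\rm ev}}(s,a)$. Then $\mathbb E\,(u(s,a)-b(s,a))_+\le2^{-L}$.*

*Proof.* (a) Since $\Pi$ is an orthogonal projector, the squares of the entries in its row $0$ sum to $\Pi_{00}$. This gives the first two claims. The vector of values of $q$ lies in the column space, so $\Pi$ fixes it. Coordinate $0$ of this identity is the last claim.

(b) Fix $h$ and a group $I_l$, and take the query from the further episode. The $n+1$ rows are exchangeable and $\operatorname{tr}\Pi\le d_h$. Hence $\mathbb E\,\Pi_{00}\le d_h/(n+1)$. Sum over $h$ and $l$.

(c) With the convention $0/0=0$,
$$\omega^I(s,a)=\sup_\theta\frac{\langle\theta,\phi_h(s,a)\rangle^2}{\langle\theta,\phi_h(s,a)\rangle^2+\sum_{i\in I}\langle\theta,\phi_h(s_h^i,a_h^i)\rangle^2},$$
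so enlarging $I$ cannot increase $\omega^I$. Split $I_{\rm ev}$ into $L$ groups of size $n$. The values of $\omega$ on the resulting $2L$ groups of the batch are i.i.d. If $\omega^{I_{\rm ev}}>b$, then each of the last $L$ values strictly exceeds each of the first $L$. By symmetry, this has probability at most $\binom{2L}L^{-1}\le2^{-L}$. Thus $\mathbb E(\omega^{I_{\rm ev}}-b)_+\le2^{-L}$. Jensen's inequality, conditional on the first half, finishes the proof. $\blacksquare$

### B.2 Proof of Theorem 1

Condition on the first half of the batch, so that $b$ is a fixed function. We remove this conditioning at the end.

**Step 1: Notation.** For an episode and $0\le h\le H$, define
$$W_h=\min\{\lambda_hG_h+\kappa_h,\ \nu_hZ_h\}.$$
Then $W_h$ depends only on steps after $h$, and $W_H=0$. For $h\ge1$, both $y_h$ and $W_h$ are nonnegative, and Lemma B.1 gives
$$y_h+W_h=\lambda_hG_{h-1}+\kappa_h\in[\alpha/4,\alpha].\tag{5}$$

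For $s\in\mathcal S_h$, let $\mathbb E_{s}$ and $\mathbb E_{s,a}$ denote expectation when $\pi$ is run from $s$, or from $(s,a)$. Set
$$q(s,a)=\mathbb E_{s,a}\,y_h,\qquad\psi(s,a)=\mathbb E_{s,a}W_h,\qquad v(s)=\mathbb E_sW_{h-1}.$$
The Markov property gives $\psi(s,a)=\mathbb E_{s,a}\,v(s_{h+1})$.

The function $q$ is linear in $\phi_h$. Indeed, $y_h+\lambda_hr_h$ depends only on steps after $h$. So $q$ equals $-\lambda_h\mathbb E[r_h\mid s,a]$ plus the conditional mean of a function of $s_{h+1}$.

Next define
$$\Delta(s,a)=V^\star(s)-Q^\pi(s,a),\quad\Delta(s)=V^\star(s)-V^\pi(s),\quad\operatorname{gap}(s,a)=V^\star(s)-Q^\star(s,a).$$
All three lie in $[0,H]$, and
$$\Delta(s)=\sum_a\pi(a\mid s)\Delta(s,a),\qquad\Delta(s,a)=\operatorname{gap}(s,a)+\mathbb E_{s,a}\Delta(s_{h+1}).$$
Put $k(s)=\lambda_h(H-h+1-V^\star(s))+\kappa_h$. Taking expectations in (5),
$$q(s,a)+\psi(s,a)=k(s)+\lambda_h\Delta(s,a)\in[\alpha/4,\alpha].\tag{6}$$

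**Step 2: Moments of the correction.** Fix $(s,a)\in\mathcal S_h\times\mathcal A$ and let $z(s,a)=g^\phi(\mathcal B,s,a)+k(s)$. Condition further on the step-$h$ state-action pairs in $I_{\rm ev}$. The weights and $\omega=\omega^{I_{\rm ev}}(s,a)$ are then fixed. The variables $y_h^i$ are independent, lie in $[0,\alpha]$, and have means $q(s_h^i,a_h^i)$.

By Lemma B.2(a) and (6), the conditional mean of $z(s,a)$ is
$$k(s)-(1-\omega)q(s,a)=p-\lambda_h\Delta(s,a),\qquad p:=\psi(s,a)+\omega\,q(s,a).$$
Since $\omega q\ge0$, averaging over the step-$h$ pairs gives
$$\mathbb E\,z(s,a)\ge\psi(s,a)-\lambda_h\Delta(s,a).\tag{7}$$

By Hoeffding's lemma and Lemma B.2(a), the conditional mean of $e^{z(s,a)}$ is at most
$$\exp\big(p-\lambda_h\Delta(s,a)+\alpha^2\omega/8\big).$$
Equation (6) gives $\omega\alpha/4\le p\le\alpha$, so $\alpha^2\omega/8\le\alpha p/2$. Put $p'=(1+\alpha/2)p$ and $\Delta=\Delta(s,a)$. Using $e^t\le1+t+t^2$ for $t\le1$, and then (3) and $\alpha\le1/8$,
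$$e^{p'-\lambda_h\Delta}-1\le(p'+p'^2)-(\lambda_h\Delta-\lambda_h^2\Delta^2)\le(1+2\alpha)p-\lambda_{h-1}\Delta .$$
Averaging over the step-$h$ pairs yields
$$\mathbb E\,e^{z(s,a)}-1\le(1+2\alpha)\big(\psi+uq\big)(s,a)-\lambda_{h-1}\Delta(s,a).\tag{8}$$

**Step 3: Passing the error to the previous step.** Let $\bar b=\min\{b(s,a),1\}$. On every episode started from $(s,a)$, equation (5) and $\alpha\le\nu_h$ give the two bounds
$$W_h+\bar b\,y_h\le\lambda_hG_{h-1}+\kappa_h,$$
$$W_h+\bar b\,y_h\le\nu_hZ_h+\alpha\,b(s,a)\le\nu_hZ_{h-1}.$$
By (4), these imply $(1+2\alpha)(W_h+\bar b\,y_h)\le W_{h-1}$.

Since $u\le1$, we have $u(s,a)\le\bar b+(u-b)_+(s,a)$. Also $(1+2\alpha)q\le2\alpha$. Therefore
$$(1+2\alpha)(\psi+uq)(s,a)\le\mathbb E_{s,a}W_{h-1}+2\alpha\,(u-b)_+(s,a).$$
Insert this into (8) and average over $a\sim\pi(\cdot\mid s)$. We obtain
$$\sum_a\pi(a\mid s)\big(\mathbb E\,e^{z(s,a)}-1\big)\le-\Psi(s)+\operatorname{err}(s),\tag{9}$$
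where, for $s\in\mathcal S_h$,
$$\Psi(s)=\lambda_{h-1}\Delta(s)-v(s),\qquad\operatorname{err}(s)=2\alpha\sum_a\pi(a\mid s)(u-b)_+(s,a).$$
The same formula gives $\Psi=0$ at the terminal state.

**Step 4: Summing along the demonstration.** The shift $k(s)$ does not affect $\pi^+$. Using $\log x\le x-1$,
$$\log\frac{\pi^+(a\mid s)}{\pi(a\mid s)}\ge z(s,a)-\sum_{a'}\pi(a'\mid s)\big(e^{z(s,a')}-1\big).$$
The right side of (7) equals $-\mathbb E_{s,a}\Psi(s_{h+1})-\lambda_h\operatorname{gap}(s,a)$. Together with (9), this gives, for every fixed $(s,a)$,
$$\mathbb E\log\frac{\pi^+(a\mid s)}{\pi(a\mid s)}\ge\Psi(s)-\mathbb E_{s,a}\Psi(s_{h+1})-\lambda_H\operatorname{gap}(s,a)-\operatorname{err}(s).$$

The demonstration is independent of the batch, so we may substitute $(s_h^E,a_h^E)$ and sum over $h$. The $\Psi$ terms telescope in expectation, and the expected gaps sum to $\varepsilon_\tau$. Now average over the first half of the batch and apply Lemma B.2(c):
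$$\Gamma\ge\lambda_0\big(V_\tau^\star-V_\tau(\pi)\big)-\mathbb E\,v(s_1)-\lambda_H\varepsilon_\tau-2\alpha H2^{-L}.$$
By Lemma B.2(b),
$$\mathbb E\,v(s_1)=\mathbb EW_0\le\nu_0\,\mathbb EZ_0\le\frac{2\alpha Ld}{n+1}.$$
Divide by $\lambda_0=\eta\alpha^2$, and use $\lambda_H=(1+\eta)\lambda_0$ and $1/\alpha=8H$. $\blacksquare$

### B.3 Proof of Theorem 2

Put $x=\sqrt{dK/(H^2\log A)}$. If $x<1$, then $K\le H^2\log A$, so $\mathrm{Reg}(M)\le HK\le\mathcal R$. Assume $x\ge1$, so that $m\le4Lx$.

For $1\le j<J$, apply Theorem 1 conditionally on $\tau$ and $D_{j-1}$, with $\pi=\pi_{f_{j-1}}(\cdot\mid\cdot,D_{j-1})$. The expectation of the resulting loss reduction $\Gamma_j$ is $\mathcal L_{j-1}(f_{j-1})-\mathcal L_j(f_j^+)$. Hence
$$\sum_{j=1}^{J-1}\mathbb E\,\Gamma_j=\mathcal L_0(f_0)-\mathcal L_{J-1}(f_{J-1})+\sigma(M)\le X,\qquad X:=(\mathcal L_0(f_0)+\sigma(M))_+ .$$
These rounds contain fewer than $K$ episodes, and the last round has regret at most $Hm$. Since $K2^{-L}\le1$,
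$$\mathrm{Reg}(M)\le(1+\eta)K\varepsilon+Hm+\frac1\eta\Big(64H^2mX+\frac{16HLdK}{x}+16H^2\Big).$$
Finally,
$$Hm\le6\mathcal R,\qquad64H^2mX\le\frac{256\,\mathcal RX}{H\log A},\qquad\frac{16HLdK}x=16\mathcal R,\qquad16H^2\le16\mathcal R.\qquad\blacksquare$$

### B.4 Proof of Theorem 3

Condition on everything before the stage-$j$ sample is drawn. The $N$ examples are then i.i.d., and each loss lies in $[0,H(2\Lambda+\log A)]$. By Hoeffding's inequality and a union bound over $\mathcal F_j$, all empirical losses are within $H/(2J)$ of their means, except with probability $\delta/J$. Thus, with probability at least $1-\delta$,
$$\mathcal L_j(f_j)\le\min_{f\in\mathcal F_j}\mathcal L_j(f)+H/J\qquad\text{for all }j.$$

On this event, $\mathcal L_0(f_0)\le H\log A+H/J$. Changing all logits by at most $1/J$ changes the loss by at most $2H/J$. So $\mathcal L_j(f_j)\le\mathcal L_j(f_j^+)+3H/J$ for $j\ge1$. Summing,
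$$\mathcal L_0(f_0)+\sigma(M)\le H\log A+3H\le6H\log A .$$
Apply Theorem 2. $\blacksquare$

### B.5 Proof of Corollary 4

Algorithm 1 does not use $\eta$ here, so we may choose it for the analysis. Let $\eta$ be the largest power of two not exceeding $\min\{1,\sqrt{\mathcal R/(K\varepsilon)}\}$, with $\eta=1$ if $\varepsilon=0$. The bound of Theorem 3 then has the stated form. Since $\varepsilon\le H\le\mathcal R$, we have $\eta\ge1/(2\sqrt K)$. It remains to verify that $\mathcal F_j$ approximates $f_j^+$.

**A network for the correction.** Use $SA$ coordinates for the one-hot vector $e$, and seven more:

- the constant $1$ and an indicator $o$ of the blank token;
- the cost $c=1-r$ on transition tokens;
- registers $\mathtt b,\mathtt t,\mathtt y,\mathtt{out}$.

Call the tokens in the second half of $\mathcal B_j$ *evaluation tokens*. The positional vectors initialize $\mathtt t=\kappa_h$ at evaluation tokens of step $h$, and all other register values to zero. Define the *matching score* from $i$ to $i'$ as $\beta(\langle e_i,e_{i'}\rangle+o_{i'})$. It is bilinear because of the constant coordinate. Masks not specified below are empty, and unspecified MLPs are zero.

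1. *Layer 1.* Head $l\le L$ lets each evaluation token attend, with the matching score, to the blank and the tokens of $I_l$. It writes the value $o$ into $\mathtt b$. As $\beta\to\infty$, attention becomes uniform over the blank and the matching tokens. The head then outputs $\omega^{I_l}$, so $\mathtt b=b(s,a)$.

2. *Layer 2.* For each $h$, two heads with zero scores act at evaluation tokens of step $h$. The first attends to the $H-h$ later tokens of the same episode and writes the value $(H-h)(\lambda_hc-\nu_h\mathtt b)$ into $\mathtt t$. The second attends to the token itself and writes $\lambda_hc$ into $\mathtt y$. The MLP adds $\mathrm{ReLU}(\mathtt t)$ to $\mathtt y$, which then equals $y_h$.

3. *Layer 3.* The query attends, with the matching score, to the blank and the evaluation tokens. It writes $-\mathtt y$ into $\mathtt{out}$. The blank has $\mathtt y=0$, so the limit is (1).

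For finite $\beta$, each matching head gives total weight at most $\iota=mHe^{-\beta}$ to nonmatching transitions. The computed novelty is therefore nonnegative and has error at most $L\iota$. The computed $y_h$ lies in $[0,\alpha]$ and has error at most $\nu_hHL\iota\le L\iota/4$. The output is at most $\alpha$ in absolute value and has error at most $L\iota/4+\alpha\iota\le L\iota$. Taking $\beta=\lceil\log(mHLJ)\rceil$ makes this at most $1/J$.

Since $2H\le SA$, the width is at most $SA+L+7$. All weights have precision $O(\log(SAK))$. Pad with zero layers to reach the required depth.

**Adding the previous predictor.** Run $f_{j-1}$ in a disjoint block of coordinates. Keep its positional vectors and masks for the blank, the old transitions and the query. These tokens never attend to $\mathcal B_j$ in this block, so it computes $f_{j-1}(D_{j-1},s,a)$ exactly. Add the two outputs. The combined network has the same depth, width at most $w_j$, and output bounded by $\Lambda_0+j$. It lies in $\mathcal F_j$ and is within $1/J$ of $f_j^+$. The count in Appendix A makes $N$ polynomial. $\blacksquare$

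### B.6 Proof of Corollary 5

The class $\mathcal F_j$ contains $f_j^+$ for the true representation, and
$$\log|\mathcal F_j|\le\log|\mathcal U_j|+j\log(|\Phi|+1).$$
For any feature map, Lemma B.2(a) and Cauchy–Schwarz give $|g^\phi|\le\alpha\sqrt m$. Since $jm<K$ for $j<J$, every predictor is bounded by $\Lambda_0+K$. Apply Theorem 3 with $\varepsilon=0$ and $d=Hd_0$. $\blacksquare$

### B.7 Proof of Proposition 6

Index tasks by a uniform $x\in\{0,1\}^{H-1}$, and fix a function $\chi:\{0,1\}^{H-1}\to\{0,1\}$. At step $h<H$, both actions pay $x_h$. At step $H$, action $\chi(x)$ pays a Bernoulli reward of mean $1/(10K)$, and the other action pays $0$.

One episode reveals $x$. For $j\ge1$, the posterior of $a_H^E$ is therefore a point mass at $\chi(x)$, and the distance in the statement is $1-\pi_{f_j}(\chi(x)\mid s_H,D_j)$.

Consider null tasks in which both final actions pay $0$. Their contexts do not depend on $\chi$. Fix a model and an index $j$, and draw $\chi$ uniformly at random. The quantity
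$$2^{-(H-1)}\sum_x\mathbb E_{{\rm null},x}\big[\pi_{f_j}(\chi(x)\mid s_H,D_j)\big]$$
is an average of $2^{H-1}$ independent variables in $[0,1]$, each with mean $1/2$. By Hoeffding's inequality, it exceeds $0.6$ with probability at most $e^{-2^H/100}$. A union bound gives one $\chi$ for which it is at most $0.6$ for all models and all $j$.

The context $D_j$ has fewer than $K$ episodes. The real and null contexts can therefore be coupled to agree with probability at least $0.9$. In the real tasks, the expected probability assigned to $\chi(x)$ is thus at most $0.7$, and the expected distance is at least $0.3$. $\blacksquare$
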